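\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title[The \L ojasiewicz exponent for Clarke's subgradient]{On the \L ojasiewicz exponent for Clarke's subgradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{\L ojasiewicz inequality, subdifferentials, multifunctions, semi-algebraic functions}
\subjclass{14P10, 32B20, 49J52, 26D10}

\begin{abstract}
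Let $f$ be a Lipschitz semi-algebraic function germ in $n$ variables whose graph lies in a hypersurface of degree at most $d$. We prove that the \L ojasiewicz inequality for Clarke's subgradient of $f$ holds with the exponent $1-1/N$, where $N=C_nd^{\max\{n,\lfloor n^2/4\rfloor\}}$. We construct examples showing that, for each fixed $n$, only the constant $C_n$ can be improved. For the limiting subdifferential the optimal order is $d^n$, so the two orders differ precisely when $n\geq 5$. The upper bound rests on an estimate for the degree of the affine hull of a multifunction. The paper ends with the corresponding rate of convergence of subgradient trajectories.
\end{abstract}

\maketitle

\section{Introduction}

In what follows $f\colon(\R^n,0)\to(\R,0)$ always denotes the germ of a Lipschitz semi-algebraic function. We write $\partial f(x)$ for \textit{Clarke's subgradient}, i.e. the convex hull of all the limits of $\nabla f(x_\nu)$ with $x_\nu\to x$, and $\partial'f(x)\subset\partial f(x)$ for the \textit{limiting subdifferential} (see \cite{Cl}, \cite{RW}). We are going to compare the following quantities.

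\begin{dfn}
The \textit{degree} $\deg f$ is the least degree of a non-zero polynomial $P\in\R[x_1,\dots,x_n,z]$ such that $P(x,f(x))=0$ near the origin.
\end{dfn}

\begin{dfn}
Let $N(f)$ be the infimum of the numbers $N>1$ for which there is a constant $c>0$ such that, for all $x$ near the origin,
\begin{equation}\label{L}
\|v\|\geq c|f(x)|^{1-1/N},\quad v\in\partial f(x).
\end{equation}
Replacing $\partial f$ by $\partial'f$ we obtain $N'(f)\leq N(f)$. We denote by $N(n,d)$ and $N'(n,d)$ the suprema of $N(f)$ and $N'(f)$ over the germs in $n$ variables of degree at most $d$.
\end{dfn}

\begin{ex}
For $f(x,y)=x^d-|y|$ with $d\geq2$, each limiting subgradient has norm at least one, whereas $(dx^{d-1},0)\in\partial f(x,0)$. Here $N'(f)=1$ and $N(f)=d$. Thus convexification may spoil the exponent of a given function. This function, however, is no worse than the polynomial $x^d$, and one may ask whether convexification affects the worst case at all.
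\end{ex}

The finiteness of $N'(f)$ is due to Bolte, Daniilidis and Lewis \cite{BDL}, and that of $N(f)$ to the same authors with Shiota \cite{BDLS}. Denkowski and Pe\l szy\'nska \cite[Theorem 8.1]{DP} derived \eqref{L} from their study of definable multifunctions, for subanalytic Lipschitz germs with $\partial f(0)=\{0\}$. These results give no value of $N$. For polynomials of degree $d\geq2$ one may take $N=(d-1)^n+1$ at an isolated zero \cite{G}, and $N=d(3d-3)^{n-1}$ in general \cite{DK}. For Nash functions, with the same notion of degree as above, Osi\'nska-Ulrych, Skalski and Spodzieja \cite{OSS} obtained $N=2(2d-1)^{3n+1}$. In the non-smooth case explicit exponents are known for particular classes, such as the largest eigenvalue of a polynomial matrix \cite{DiP} or marginal functions of polynomial data \cite{LMNP}. For the related inequality between two continuous semi-algebraic functions, Basu and Mohammad-Nezhad \cite{BM} proved the bound $(8d)^{2(n+7)}$. The standard extremal examples (cf. \cite{Ko}, \cite{BM}) have order $d^n$, and we know of no earlier example in which $N(f)$ grows faster.

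Our purpose is to find the exact order of $N(n,d)$ in $d$. Put
$$
\kappa(n):=\max\{n,\lfloor n^2/4\rfloor\},
$$
so that $\kappa(n)=1,2,3,4,6,9,12,\dots$ for $n=1,2,3,\dots$ The central result is Theorem \ref{main}: up to positive factors depending only on $n$,
$$
N(n,d)\asymp d^{\kappa(n)},\qquad\text{while}\qquad N'(n,d)\asymp d^n.
$$
The lower bounds are attained by germs with $\partial f(0)=\{0\}$, so they show how far \cite[Theorem 8.1]{DP} can be improved. In particular, no bound of the form $N(f)\leq C_nd^{O(n)}$ can hold. The estimate for $N'(n,d)$ is much easier and is included for comparison.

The number $\lfloor n^2/4\rfloor$ arises as the maximum of $m(n-m)$. In Theorem \ref{example} we use the $n-m-1$ directions transversal to a subspace $\R^{m+1}$, together with the value of the function, to impose on that subspace a relation of order about $d^{n-m}$. The same directions can serve $m$ times, in disjoint cones, and the convex hull combines the $m$ relations. Reusing auxiliary variables is an idea familiar from lower bounds for quantifier elimination \cite{DH}. Theorem \ref{hull}, which bounds the degree of the affine hull of a multifunction, shows that one cannot do better.

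\medskip
We fix some conventions. The graph of a function or a multifunction $F$ is denoted by $\Gamma_F$. Algebraic sets are complex, and their \textit{degree} is the sum of the degrees of all the irreducible components. With this convention $\deg(Z\cap Z')\leq\deg Z\cdot\deg Z'$ (B\'ezout's inequality, \cite[Example 8.3.1]{F}). \textit{Generic} means belonging to a suitable dense Zariski open set. The symbol $C_n$ stands for a constant depending only on $n$, not always the same. The facts we use about finite analytic maps and normalization can be found in \cite{Lo}.

\section{A general \L ojasiewicz inequality}

We first reduce inequalities like \eqref{L} to a question about degrees. On the space $\C^n_x\times\C_z\times\C^n_v$ consider the form
$$
\alpha:=dz-\sum_{i=1}^n v_i\,dx_i .
$$
An algebraic subset of this space is called \textit{isotropic} if $\alpha$ vanishes on its regular part. The next lemma is well known.

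\begin{lem}\label{pullback}
If $L$ is isotropic and $\mu\colon V\to L$ is a morphism from a smooth irreducible variety, then $\mu^*\alpha=0$.
\end{lem}
\begin{proof}
Let $\rho\colon L_1\to L$ be a resolution of singularities, so that $\rho^*\alpha=0$. Some irreducible subvariety of $L_1$ is mapped onto $T:=\overline{\mu(V)}$, and this map is a submersion at a generic point. Hence $\alpha$ vanishes on a dense open subset of $T$, and $\mu^*\alpha$ on a dense open subset of $V$.
\end{proof}

The following argument is classical in substance. The exponent is read off the normalized blow-up as in \cite{LT}, and the multiplicities of the exceptional divisors are bounded by a degree as in \cite{EL}.

\begin{prop}\label{general}
Let $L$ be isotropic and let $B\geq1$ be an integer such that $\deg(L\cap\{z=z_0\})\leq B$ for generic $z_0\in\C$. Put $N=4^nB$. Then there is $c>0$ such that $\|v\|\geq c|z|^{1-1/N}$ on $L$ near the origin.
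\end{prop}
\begin{proof}
We may assume that $L$ is irreducible, that $0\in L$ and that $z$ is not constant on $L$. Then $v\not\equiv0$ on $L$, by isotropy. Let $k=\dim L\leq2n+1$, and let $\widehat L$ be the normalization of the closure of the image of
$$
L\setminus\{v=0\}\ni(x,z,v)\mapsto([1:x:v],[v],z)\in\PP^{2n}\times\PP^{n-1}\times\C.
$$
The map $z\colon\widehat L\to\C$ is projective and flat, and the pull-back $H$ of $\mathcal{O}(1,1)$ is ample on its fibres. The number $H^{k-1}\cdot\operatorname{div}(z-z_0)$ does not depend on $z_0$. For generic $z_0$ the divisor is reduced and birational to $L\cap\{z=z_0\}$, and $H$ is spanned by polynomials of degree at most two in $(x,v)$. This number is therefore at most $2^{k-1}B\leq N$. Taking $z_0=0$ we see that
\begin{equation}\label{mult}
\ord_Ez\leq N\quad\text{for every prime divisor }E\subset\widehat L.
\end{equation}

Let $\nu\colon U\to L$ be the natural map on the part $U\subset\widehat L$ lying over the affine chart of $\PP^{2n}$. It is proper and surjective. Fix $y\in\nu^{-1}(0)$ and choose $i$ so that all the quotients $v_j/v_i$ are regular at $y$. Let $E$ be a prime divisor through $y$ with $a:=\ord_Ev_i\geq1$. Near a generic point of $E$ take coordinates in which $E=\{s=0\}$. The form $dz=\sum v_j\,dx_j$ is divisible by $s^a$. Thus $z$ is constant on $E$, hence zero there, and $b:=\ord_Ez\geq a+1$. By \eqref{mult},
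$$
(N-1)b\geq N(b-1)\geq Na .
$$
So $z^{N-1}/v_i^N$ has no polar divisor through $y$, and by normality it is regular at $y$. It follows that $|z|^{N-1}\leq C\|v\|^N$ near each point of the compact set $\nu^{-1}(0)$. The properness of $\nu$ ends the proof.
\end{proof}

\section{Preliminaries}

We will work in $\C^n\times(\C^n)^r$, with the projection $\pi$ onto the first factor. For $\bj=(j_0,\dots,j_r)\in\{0,\dots,n\}^{r+1}$ put $|\bj|=\sum j_i$. A \textit{section of type} $\bj$ is a product $\Lambda=\Lambda_0\times\dots\times\Lambda_r$ of affine subspaces of $\C^n$ of codimensions $j_0,\dots,j_r$.

Let $Z$ be a locally closed set of pure dimension $k$, and let $\Lambda$ be a generic section of type $\bj$. By Kleiman's theorem \cite{Kl}, the set $Z\cap\Lambda$ is empty or has pure dimension $k-|\bj|$, and the intersection is transversal if $Z$ is smooth. In particular, $\Lambda$ misses any given algebraic set of dimension less than $|\bj|$. If $Z$ is closed, then for generic sections $\Lambda_{\bj}$ of type $\bj$ we have
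\begin{equation}\label{segre}
\deg Z\leq\sum_{|\bj|=k}\frac{k!}{j_0!\cdots j_r!}\,\#(Z\cap\Lambda_{\bj})\leq(r+1)^k\max_{|\bj|=k}\#(Z\cap\Lambda_{\bj}).
\end{equation}
Indeed, the sum is the degree of the closure of $Z$ in the Segre embedding of $(\PP^n)^{r+1}$, and affine equations become linear in that embedding.

We also need a degree that takes only the first factor into account.

\begin{dfn}
Let $Z$ be an affine algebraic set with a morphism $\pi\colon Z\to\C^n$. If $Z$ is irreducible and $Z\to\overline{\pi(Z)}$ is generically finite of degree $q$, we put $\delta(Z)=q\deg\overline{\pi(Z)}$. For other irreducible $Z$ we put $\delta(Z)=0$. In general $\delta(Z)$ is the sum over the irreducible components.
\end{dfn}

\begin{lem}\label{bezout}
Let $Z$, $Z'$ be as above and let $R$ be a polynomial on $\C^n$ of degree at most $d$, where $d\geq1$. Then
\begin{enumerate}
\item $\delta(Z\cap\{R\circ\pi=0\})\leq d\,\delta(Z)$;
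\item $\delta(Z\times_{\C^n}Z')\leq\delta(Z)\delta(Z')$.
\end{enumerate}
\end{lem}
\begin{proof}
In (1) we may assume that $Z$ is irreducible of dimension $k\geq1$ and that $R\circ\pi\not\equiv0$. Take a projective completion $\overline Z$ on which $\pi$ extends to a morphism into $\PP^n$, and let $H$ be the pull-back of the hyperplane class. For each irreducible $W\subset\overline Z$ we have $H^{\dim W}\cdot W\geq0$, and this number is $\delta(W\cap Z)$ if $W$ meets $Z$. The homogenization of $R$ defines an effective divisor of class $dH$ which contains all the components of $\{R\circ\pi=0\}$. Multiplying it by $H^{k-1}$ gives (1).

For (2), observe that $\delta(Z\times Z')=\delta(Z)\delta(Z')$ over $\C^{2n}$, and apply (1) to the $n$ linear equations of the diagonal.
\end{proof}

\section{Multifunctions and their affine hulls}

Let $P,Q,R_1,\dots,R_n\in\C[x_1,\dots,x_n]$ have degrees at most $d$, where $d\geq1$. Assume that $\nabla P$ does not vanish at any point of
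$$
X:=\{x\in\C^n\mid P(x)=0,\ Q(x)\neq0\}.
$$
Put $\phi=(R_1/Q,\dots,R_n/Q)\colon X\to\C^n$ and let $G$ be the multifunction on $\C^n$ whose graph is $\overline{\Gamma_\phi}$. Let $A(x)$ be the complex affine hull of $G(x)$. If we write
$$
G^{[r]}=\{(x,v_1,\dots,v_r)\mid v_i\in G(x)\},\qquad
\Delta_r=\Big\{\lambda\in\C^r\ \Big|\ \sum\lambda_i=1\Big\}
$$
and $\mu(x,v_1,\dots,v_r,\lambda)=(x,\sum\lambda_iv_i)$, then $\Gamma_A=\mu(G^{[n+1]}\times\Delta_{n+1})$. In particular, $\Gamma_A$ is constructible.

\begin{thm}\label{hull}
In this setting, $\deg\overline{\Gamma_A}\leq C_nd^{\kappa(n)}$.
\end{thm}

The degree of $G^{[r]}$ itself may be much larger, because one value $G(x)$ can already have a large degree. The following lemma therefore counts only the points $x$.

\begin{lem}\label{count}
Let $1\leq r\leq n+1$ and let $\Lambda$ be a generic section of any given type $\bj$. Let $\Sigma\subset\C^n$ be the projection of the set of isolated points of $G^{[r]}\cap\Lambda$. Then $\#\Sigma\leq C_nd^{\kappa(n)}$.
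\end{lem}
\begin{proof}
The set $G^{[r]}\cap\Lambda$ is the fibre product over $\C^n$ of the sets
$$
V_i:=\Gamma_G\cap(\Lambda_0\times\Lambda_i),\quad i=1,\dots,r,
$$
which we may assume to be nonempty. By genericity, $V_i$ has pure dimension $m_i=n-1-j_0-j_i$, and its part over $\{Q=0\}$ has smaller dimension. The remaining part is the graph of $\phi$ over
$$
X_i:=\{x\in X\cap\Lambda_0\mid\phi(x)\in\Lambda_i\}.
$$
This is a manifold, defined in $\{Q\neq0\}$ by $n-m_i$ equations of degree at most $d$ with independent differentials. Thus $\delta(V_i)=\deg\overline{X_i}\leq d^{n-m_i}$. Number the sets so that $m:=m_1$ is the least of the $m_i$, and put $D=d^{n-m}$. Then
$$
\delta(V_i)\leq D\ \text{ for all }i,\qquad\Sigma\subset\overline{X_1},\qquad\deg\overline{X_1}\leq D.
$$

\smallskip
\textit{Step 1: a first estimate.} We use a local version of the inductive B\'ezout argument of Heintz and Schnorr \cite{HS}. Let $Y\subset\C^n$ be irreducible of dimension $k\geq1$, let $\nu\colon\widetilde Y\to Y$ be its normalization, and put $T_i=\widetilde Y\times_{\C^n}V_i$. Consider the components of $T_1,\dots,T_r$ that have dimension at most $l$ and on which the projection to $\C^n$ is generically finite. Let $Y(l)$ be the closure of the union of their images. By Lemma \ref{bezout},
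\begin{equation}\label{Yl}
\dim Y(l)\leq l,\qquad\deg Y(l)\leq rD\deg Y.
\end{equation}

Take $x\in\Sigma\cap Y$, an isolated point $(x,v_1,\dots,v_r)$ of $G^{[r]}\cap\Lambda$, and $y\in\nu^{-1}(x)$. Each $p_i=(x,v_i)$ is isolated in its fibre of $V_i\to\C^n$, for otherwise we could move $v_i$ alone. Hence the germ of $T_i\to\widetilde Y$ at $(y,p_i)$ is finite. Its image is an analytic germ $B_i\subset(\widetilde Y,y)$ whose dimension is that of $T_i$ at $(y,p_i)$. The components of $T_i$ through this point are generically finite over their images in $\C^n$, so
\begin{equation}\label{small}
\dim B_i\leq l\ \Rightarrow\ x\in Y(l).
\end{equation}
Moreover, since $\nu$ is finite and $(x,v_1,\dots,v_r)$ is isolated,
\begin{equation}\label{cap}
B_1\cap\dots\cap B_r=\{y\}.
\end{equation}
The normal germ $(\widetilde Y,y)$ is irreducible, so \eqref{cap} forces $\dim B_i<k$ for some $i$. Thus $\Sigma\cap Y\subset Y(k-1)$. By \eqref{Yl} and induction on $k$,
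\begin{equation}\label{rough}
\#(\Sigma\cap Y)\leq(rD)^k\deg Y\quad\text{for every algebraic set $Y$ with }\dim Y\leq k.
\end{equation}
In particular $\#\Sigma\leq r^mD^{m+1}$. For $m=0$ and for $m=n-1$ we have $D^{m+1}=d^n$, and we are done. In the other cases we have to save a factor.

\smallskip
\textit{Step 2: a divisor of small degree containing $\Sigma$.} From now on $1\leq m\leq n-2$, so that $d^2\leq D$. Let $Y$ be an irreducible component of $\overline{X_1}$, and keep the notation of Step 1. Put $I=\{i\geq2\mid j_i\geq1\}$. For $i\in I$, genericity of $\Lambda_i$ gives $\phi(Y\cap X_1)\not\subset\Lambda_i$. Choose an affine function $a_i$ vanishing on $\Lambda_i$ with $a_i\circ\phi\not\equiv0$ on $Y$, and let
$$
S:=Q\prod_{i\in I}\big(Q\cdot(a_i\circ\phi)\big).
$$
This is a polynomial of degree at most $rd$ which does not vanish identically on $Y$. The set $Y^\circ=Y\setminus\{S=0\}$ is open in the manifold $X_1$. We identify it with $\widetilde Y\setminus E$, where $E=\{S\circ\nu=0\}$.

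If $i\in I$, then $T_i$ has no points over $Y^\circ$. If $i\notin I$, then $Y^\circ\subset X_1\subset X_i$, so the part of $T_i$ over $Y^\circ$ is isomorphic to $Y^\circ$. In both cases a germ of $T_i$ of dimension less than $m$ must lie over $E$. Hence
\begin{equation}\label{dich}
\text{each $B_i$ is either equal to $(\widetilde Y,y)$ or contained in $E$.}
\end{equation}
By \eqref{cap} the second possibility occurs, so $\Sigma\cap Y\subset\{S=0\}$. If $m=1$, summing over $Y$ gives $\#\Sigma\leq rdD=rd^n$.

\smallskip
\textit{Step 3: the case $2\leq m\leq n-2$.} We may assume that $E\neq\varnothing$. By Noether normalization there is a linear map $\ell\colon\C^n\to\C^{m-1}$ which is finite on $Y\cap\{S=0\}$. Put
$$
\Phi=(S,\ell)\circ\nu\colon\widetilde Y\to\C\times\C^{m-1}.
$$
Each point of $E$ is isolated in its fibre, so $\Phi$ is dominant. Let $J$ be the Jacobian determinant of the $n-m$ equations of $X_1$ together with $S$ and $\ell$. Its zeros in $Y^\circ$ are the critical points of $\Phi|_{Y^\circ}$. Therefore $J\not\equiv0$ on $Y$. Since $\deg J\leq(2n+1)d$, the set
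$$
Y':=\overline{Y^\circ\cap\{J=0\}}\cap\{S=0\}
$$
satisfies
$$
\dim Y'\leq m-2,\qquad\deg Y'\leq(2n+1)rd^2\deg Y\leq(2n+1)rD\deg Y.
$$

We claim that $\Sigma\cap Y\subset Y'\cup Y(m-2)$. Let $x\in(\Sigma\cap Y)\setminus Y'$ and $y\in\nu^{-1}(x)$, so that $y\in E$ by Step 2. Choose a small connected neighbourhood $U$ of $y$ which $\Phi$ maps properly and finitely onto $\mathbb D\times\mathbb B$, where $\mathbb D$ is a disc centred at zero and $\mathbb B$ is a ball. As $x\notin Y'$, we may assume that $\Phi$ has no critical points in $U\setminus E$. By normality $U\setminus E$ is connected. It is thus a connected finite unramified covering of $(\mathbb D\setminus\{0\})\times\mathbb B$. Consequently, for some $q\geq1$ and some disc $\mathbb D'$ there is a biholomorphism
$$
\sigma\colon(\mathbb D'\setminus\{0\})\times\mathbb B\to U\setminus E\quad\text{with}\quad\Phi(\sigma(s,w))=(s^q,w).
$$
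By Riemann's extension theorem and properness, $\sigma$ extends to a holomorphic map $\mathbb D'\times\mathbb B\to U$. Every point of $E\cap U$ is a limit of points of $U\setminus E$, so it has the form $\sigma(0,w)$. Hence $w\mapsto\sigma(0,w)$ is a biholomorphism of $\mathbb B$ onto $E\cap U$, and the germ $(E,y)$ is irreducible of dimension $m-1\geq1$.

By \eqref{dich}, each $B_i$ of dimension at least $m-1$ now contains $(E,y)$. In view of \eqref{cap}, some $B_i$ has dimension at most $m-2$, and \eqref{small} proves the claim.

We apply \eqref{rough} to $Y'\cup Y(m-2)$ and sum over the components $Y$. This yields
$$
\#\Sigma\leq(rD)^{m-2}\cdot(2n+2)rD\cdot D=(2n+2)r^{m-1}d^{m(n-m)}.
$$
Since $m(n-m)\leq\lfloor n^2/4\rfloor$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hull}]
Let $L$ be an irreducible component of $\overline{\Gamma_A}$, and call $Y=\overline{\pi(L)}$ its \textit{base}. Over a dense Zariski open set $Y_0\subset Y$ the spaces $A(x)$ have a constant dimension $r-1$, where $1\leq r\leq n+1$. The points of $G^{[r]}$ with $x\in Y_0$ and with $v_1,\dots,v_r$ affinely independent form a locally closed set projecting onto $Y_0$. Let $Z_0$ be an irreducible component of this set that dominates $Y$, and let $Z\supset Z_0$ be an irreducible component of $G^{[r]}$.

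The set $\mu(Z_0\times\Delta_r)$ contains $\{x\}\times A(x)$ for generic $x\in Y$, so its closure contains $L$. On the other hand, $\overline{\mu(Z\times\Delta_r)}$ is an irreducible subset of $\overline{\Gamma_A}$. Both closures are therefore equal to $L$. It follows that $\overline{\pi(Z)}=Y$, that $Z_0$ is open and dense in $Z$, and that $L$ is determined by its base.

For $|\bj|=\dim Z$ let $s_{\bj}(L)=\#\pi(Z\cap\Lambda)$, where $\Lambda$ is a generic section of type $\bj$. We first show that
\begin{equation}\label{degL}
\deg L\leq C_n\sum_{|\bj|=\dim Z}s_{\bj}(L).
\end{equation}
By \eqref{segre}, a generic fibre of $Z\to Y$ meets a generic section of some type $\bj'$ with $j'_0=0$ and $|\bj'|=\dim Z-\dim Y$. One such type serves for a dense set of points of $Y$. Thus, for a generic $\Lambda'$ of this type, $Z\cap\Lambda'$ has a component $Z'$ that dominates $Y$, has the same dimension as $Y$, and meets $Z_0$. Let $q$ be the degree of $Z'\to Y$. A point of $A(x)$ has unique barycentric coordinates in a given affine basis, so $\mu\colon Z'\times\Delta_r\to L$ is dominant and also has degree $q$. As $\mu$ is quadratic, B\'ezout's inequality gives
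$$
q\deg L\leq2^{\dim L}\deg Z'\leq4^n\deg Z'.
$$
For a generic section $\Lambda''$ of type $\bj''$ with $|\bj''|=\dim Y$, the set $Z'\cap\Lambda''$ has at most $q$ points in each fibre of $\pi$. Moreover, $\Lambda'\cap\Lambda''$ is either empty or a generic section of type $\bj'+\bj''$. In the latter case $\#(Z'\cap\Lambda'')\leq q\,s_{\bj'+\bj''}(L)$. Applying \eqref{segre} to $Z'$ and dividing by $q$ we obtain \eqref{degL}.

Now fix $r$ and $\bj$, and consider all the components $L$ that have this value of $r$ and satisfy $\dim Z=|\bj|$. Let $\Lambda$ be generic of type $\bj$. The finite set $Z\cap\Lambda$ avoids the other components of $G^{[r]}$, so it consists of isolated points of $G^{[r]}\cap\Lambda$. Its projection avoids every base that does not contain $Y$. Of two distinct bases at least one is not contained in the other, so the sets $\pi(Z\cap\Lambda)$ obtained for different $L$ are disjoint. Lemma \ref{count} gives $\sum_Ls_{\bj}(L)\leq C_nd^{\kappa(n)}$. The number of pairs $(r,\bj)$ depends only on $n$, and so \eqref{degL} ends the proof.
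\end{proof}

\section{Examples of Lipschitz functions}

Fix an integer $p\geq2$. We start from a variant of the usual chain example (cf. \cite{Ko}). For $l\geq1$ let
$$
K(y_0,\dots,y_{l-1})=\sum_{i=1}^{l-1}(y_i-y_{i-1}^p)^2+y_{l-1}^{2p},
$$
and write $s=y_0$. The Hessian of $K$ at the origin in the variables $y_1,\dots,y_{l-1}$ is twice the identity. Hence, for small $s$, the function $K(s,\cdot)$ has a unique critical point $\eta(s)$ in a fixed small ball. This point is its minimum in the ball and depends analytically on $s$, with $\eta(0)=0$. Put
$$
\psi(s):=K(s,\eta(s)).
$$
The only real zero of $K$ is the origin. Comparing with the point $y_i=s^{p^i}$ we get $0<\psi(s)\leq s^{2p^l}$ for small $s\neq0$. Therefore
\begin{equation}\label{psi}
2p^l\leq M:=\ord_0\psi<\infty,\qquad 0<\psi'(s)=K_s(s,\eta(s))<1\quad(0<s\ll1),
\end{equation}
where subscripts denote partial derivatives.

\begin{ex}\label{poly}
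Take $l=n$. At the point $(s,\eta(s))$ we have $K=\psi(s)$ and $\|\nabla K\|=|\psi'(s)|$. Thus $N(K)=N'(K)\geq2p^n$, while $\deg K=2p$.
\end{ex}

The curve $\sigma=\psi(s)$ has a very high order of contact with the $s$-axis. We are going to make its normal vector appear in a Clarke subgradient. Let $l=k+2$ with $k\geq1$, and write $K=K(s,y,w)$ with $y\in\R^k$ and $w=y_{l-1}$. Put $\rho=1/8$.

\begin{lem}\label{block}
There is a Lipschitz semi-algebraic function $b(s,\sigma,t,u)$ on $(-\rho,\rho)^3\times\R^k$ with the following properties:
\begin{enumerate}
\item $b$ vanishes outside the open set $\mathcal C=\{\|u\|_\infty<\rho t\}$;
\item $\Gamma_b$ lies in the union of $\{z=0\}$ and a hypersurface of degree at most $(10k+8)p$;
\item for each small $s>0$ there are points of $\mathcal C$ tending to $(s,\psi(s),0,0)$, around which $b$ is analytic and along which
$$
(b_s,b_\sigma)\to\tfrac12(-\psi'(s),1).
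$$
\end{enumerate}
\end{lem}
\begin{proof}
For $\|y\|_\infty\leq\rho$ and all $s,w$ we have $K_{ww}\geq2$ and $|K_{y_iw}|\leq2p\rho^{p-1}\leq1/2$. The left-hand sides of the equations
\begin{equation}\label{eqs}
K_w=t,\qquad K_w\pm K_{y_i}=3t\quad(i=1,\dots,k)
\end{equation}
thus have $w$-derivatives at least $3/2$. These equations have unique solutions $w=w_0$ and $w=w_i^\pm$, respectively, which are Nash functions of $(s,y,t)$. Let
$$
w_*=\max\Big\{w_0,\ \min_{i,\pm}w_i^\pm\Big\}.
$$
For $t>0$ the function $K(s,y,\cdot)$ is strictly increasing on $[w_0,w_*]$. Let $W(s,\sigma,y,t)$ be the unique point of this interval at which $|K(s,y,\cdot)-\sigma|$ is least. Then $W$ is continuous and semi-algebraic.

Outside the open set $\Omega=\{w_0<W<w_*\}$ the value of $W$ is one of $w_0,w_i^\pm$. On $\Omega$ we have, at the point $(s,y,W)$,
\begin{equation}\label{Omega}
K=\sigma,\qquad K_w>t,\qquad K_w+|K_{y_i}|<3t\quad(i=1,\dots,k).
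\end{equation}
Conversely, if \eqref{Omega} holds at $(s,y,w)$, then $(s,\sigma,y,t)\in\Omega$ and $W=w$. Implicit differentiation on $\Omega$ gives
$$
W_\sigma=\frac1{K_w},\quad W_s=-\frac{K_s}{K_w},\quad W_{y_i}=-\frac{K_{y_i}}{K_w},\quad W_t=0,
$$
and so $t|W_\sigma|\leq1$, $t|W_s|\leq|K_s|$ and $|W_{y_i}|\leq2$ there.

Put $\chi(y)=\rho-\|y\|_\infty$. On $\mathcal C$ define, with $y=u/t$,
$$
b(s,\sigma,t,u)=t\max\big\{-\chi(y),\ \min\{W(s,\sigma,y,t),\chi(y)\}\big\},
$$
and let $b=0$ elsewhere. As $|b|\leq\rho t-\|u\|_\infty$ on $\mathcal C$, this function is continuous, and (1) holds. Near each point of a dense open semi-algebraic set, either $b=0$ or $b=t\,\omega(s,\sigma,u/t,t)$, where $\omega$ is one of the functions $\pm(\rho\pm y_i)$, $w_0$, $w_i^\pm$, $W|_\Omega$. In the latter case
$$
\nabla b=\big(t\omega_s,\ t\omega_\sigma,\ \omega-\langle y,\nabla_y\omega\rangle+t\omega_t,\ \nabla_y\omega\big).
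$$
This is bounded, by the estimates on $\Omega$ and because $(s,y,t)$ stays in a compact set. A generic segment meets the exceptional set in finitely many points, so $b$ is Lipschitz.

The graph of $b$ lies in the union of $\{z=0\}$, the $4k$ hyperplanes $z=\pm(\rho t\pm u_i)$, and $2k+2$ further hypersurfaces. These come from \eqref{eqs} and from $K=\sigma$ by substituting $y=u/t$, $w=z/t$ and multiplying by $t^{2p}$. Each has degree at most $4p$. Since $4k+4p(2k+2)\leq(10k+8)p$, we get (2).

For (3), fix a small $s>0$ and write $\eta(s)=(y^0,w^0)$, so that $\|\eta(s)\|_\infty<\rho/2$. For $t>0$ let $w^t$ solve $K_w(s,y^0,w^t)=2t$. Since $K_w$ and the $K_{y_i}$ vanish at $(s,y^0,w^0)$, we have
$$
0<w^t-w^0\leq t,\qquad|K_{y_i}(s,y^0,w^t)|\leq t/2.
$$
Thus \eqref{Omega} holds at $(s,y^0,w^t)$ with $\sigma=\sigma^t:=K(s,y^0,w^t)$. For small $t$ we also have $|w^t|<\chi(y^0)$. Hence $b=tW$ near the point $(s,\sigma^t,t,ty^0)\in\mathcal C$, and at this point $b_\sigma=1/2$ and $b_s=-K_s(s,y^0,w^t)/2$. Letting $t\to0^+$ and using \eqref{psi} we obtain (3).
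\end{proof}

We now put several copies of $b$ in disjoint cones.

\begin{thm}\label{example}
Let $n\geq5$ and $p\geq2$. There are a Lipschitz semi-algebraic germ $f\colon(\R^n,0)\to(\R,0)$ and an analytic arc $\gamma\colon(\R,0)\to(\R^n,0)$ with $\gamma'(0)\neq0$ such that
\begin{enumerate}
\item $f\geq0$, $\partial f(0)=\{0\}$ and $\deg f\leq5n^2p$;
\item $a:=f\circ\gamma$ is analytic and $2p^{\lfloor n^2/4\rfloor}\leq\ord_0a<\infty$;
\item $a'(s)\gamma'(s)/\|\gamma'(s)\|^2\in\partial f(\gamma(s))$ for all small $s>0$.
\end{enumerate}
In particular, $N(f)\geq2p^{\lfloor n^2/4\rfloor}$.
\end{thm}
\begin{proof}
Put $m=\lfloor n/2\rfloor$, $l=n-m$ and $k=l-2$. Then $1\leq k<m$ and $ml=\lfloor n^2/4\rfloor$. We write the points of $\R^n$ as $(x,t,u)$ with $x=(x_0,\dots,x_m)$, $t\in\R$ and $u\in\R^k$. We identify $\R^{m+1}$ with $\{t=0,u=0\}$ and denote its standard basis by $e_0,\dots,e_m$. Let $\mathbf 1=(1,\dots,1)\in\R^k$ and, near the origin,
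\begin{align*}
\beta(t,u)&=\max\big\{0,\ \min\{t+\|u\|_\infty,\ -3t-\|u\|_\infty\}\big\},\\
g(x,t,u)&=\beta(t,u)+\sum_{j=1}^mb(x_{j-1},x_j,t,u-jt\mathbf 1).
\end{align*}
The function $g$ is Lipschitz, say with constant $C$, and vanishes on $\R^{m+1}$. Its $m+1$ terms vanish outside the pairwise disjoint open sets $\{t<0\}$ and $\{\|u-jt\mathbf 1\|_\infty<\rho t\}$. The graph of $\beta$ lies in $\{z=0\}$ and $4k$ other hyperplanes. By Lemma \ref{block},
$$
\deg g\leq1+4k+m(10k+8)p\leq10mlp\leq\tfrac52n^2p.
$$

For $t<0$ the gradient of $\beta$ takes all the values $(1,\pm\epsilon_i)$ and $(-3,\pm\epsilon_i)$, where $\epsilon_1,\dots,\epsilon_k$ is the standard basis of $\R^k$. It does so arbitrarily close to the origin. The convex hull $\mathcal N$ of these vectors is a neighbourhood of zero in $\R^{1+k}$, and
\begin{equation}\label{normal}
\{0\}\times\mathcal N\subset\partial g(x)\quad\text{for }x\in\R^{m+1}\text{ near zero}.
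\end{equation}

Define $\gamma=(\gamma_0,\dots,\gamma_m)$, an arc in $\R^{m+1}$, by $\gamma_0(s)=s$ and $\gamma_j=\psi\circ\gamma_{j-1}$. Fix a small $s>0$. By \eqref{psi} we have $1=\gamma_0'>\gamma_1'>\dots>\gamma_m'>0$ at $s$. Put
$$
\xi_j=e_j-\psi'(\gamma_{j-1})e_{j-1}=e_j-\frac{\gamma_j'}{\gamma_{j-1}'}e_{j-1},\quad j=1,\dots,m.
$$
Lemma \ref{block}(3), applied to the $j$-th copy of $b$, gives a vector $\zeta_j\in\R^{1+k}$ with $\|\zeta_j\|\leq C$ and $(\xi_j/2,\zeta_j)\in\partial g(\gamma(s))$.

Choose $\varepsilon>0$, independently of $s$, so that $4m\varepsilon\leq1$ and $\mathcal N$ contains the closed ball of radius $4m\varepsilon C$ centred at zero. Let $\lambda_1,\dots,\lambda_m\in[0,1]$. Give the weight $2\varepsilon\lambda_j$ to $(\xi_j/2,\zeta_j)$, and give the remaining weight $\theta\geq1/2$ to the vector $(0,-2\varepsilon\theta^{-1}\sum\lambda_j\zeta_j)$, which belongs to $\partial g(\gamma(s))$ by \eqref{normal}. Convexity yields
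$$
\varepsilon\sum_{j=1}^m\lambda_j\xi_j\in\partial g(\gamma(s)).
$$
We apply this with
$$
\lambda_j=\frac{\gamma_m'}{\gamma_j'}\cdot\frac{(\gamma_0')^2+\dots+(\gamma_{j-1}')^2}{\|\gamma'\|^2}\in[0,1],\qquad\lambda_0=0.
$$
For $j<m$ the coefficient of $e_j$ in $\sum\lambda_i\xi_i$ is $\lambda_j-\lambda_{j+1}\gamma_{j+1}'/\gamma_j'=-\gamma_m'\gamma_j'/\|\gamma'\|^2$. The coefficient of $e_m$ is $\lambda_m=1-(\gamma_m')^2/\|\gamma'\|^2$. Hence $F:=\varepsilon x_m-g$ satisfies
$$
\varepsilon\frac{\gamma_m'\gamma'}{\|\gamma'\|^2}=\varepsilon\Big(e_m-\sum_{j=1}^m\lambda_j\xi_j\Big)\in\partial F(\gamma(s)).
$$

Finally, let $f=F^2$. Then $\partial f=2F\,\partial F$ by \cite[Theorem 2.3.9]{Cl}, and $a=\varepsilon^2\gamma_m^2$. This gives (3) and $\partial f(0)=\{0\}$. By \eqref{psi}, $\ord_0a=2M^m\geq2p^{lm}$, which is (2). If a polynomial $P$ vanishes on $\Gamma_F$, then $P(\cdot,z)P(\cdot,-z)$ is a polynomial in $z^2$ and provides an equation for $\Gamma_f$. Thus $\deg f\leq2\deg F=2\deg g$, and (1) holds. Since $\|\gamma'\|\geq1$, inequality \eqref{L} along $\gamma$ implies $|a'|\geq c|a|^{1-1/N}$, whence $N\geq\ord_0a$.
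\end{proof}

\section{\L ojasiewicz inequality for semi-algebraic Lipschitz functions}

We can now state the main result. Recall that $\kappa(n)=\max\{n,\lfloor n^2/4\rfloor\}$.

\begin{thm}\label{main}
For every $n\geq1$ there are constants $c_n,C_n>0$ such that for all $d\geq2$,
\begin{enumerate}
\item $c_nd^{\kappa(n)}\leq N(n,d)\leq C_nd^{\kappa(n)}$;
\item $c_nd^n\leq N'(n,d)\leq C_nd^n$.
\end{enumerate}
The lower bounds remain true if we consider only germs with $f\geq0$ and $\partial f(0)=\{0\}$.
\end{thm}

Two auxiliary results are needed, one for each subdifferential. Let $f$ have degree at most $d$, and let $P$ be a square-free polynomial of degree at most $d$ vanishing on $\Gamma_f$. It necessarily depends on $z$. Put
$$
\phi=-\nabla_xP/P_z\colon\C^{n+1}\setminus\{P_z=0\}\to\C^n.
$$
On the graph of $\phi$ we have $dP=P_z\alpha$.

\begin{lem}\label{clarke}
There is an isotropic set $L$ that contains $(x,f(x),v)$ for all $x$ near zero and $v\in\partial f(x)$, and such that $\deg(L\cap\{z=z_0\})\leq C_nd^{\kappa(n)}$ for generic $z_0$.
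\end{lem}
\begin{proof}
Let $X=\{P=0,P_z\neq0\}\subset\C^{n+1}$, and let $G$ be the multifunction on $\C^{n+1}$ whose graph is the closure of the graph of $\phi|_X$. Let $A(x,z)$ be the affine hull of $G(x,z)$. We show that $L=\overline{\Gamma_A}$ has the required properties.

The resultant of $P$ and $P_z$ with respect to $z$ is a non-zero polynomial in $x$. At a differentiability point of $f$ outside its zero set we have $(x,f(x))\in X$ and $\nabla f(x)=\phi(x,f(x))$. By \cite[Theorem 2.5.1]{Cl}, a set of measure zero may be disregarded when forming $\partial f$. Hence $\partial f(x)\subset A(x,f(x))$.

The set $\Gamma_G$ is isotropic, because $dP=P_z\alpha$. Define $G^{[n+1]}$ and $\mu$ as in Section 4, now over $\C^{n+1}$. Each component of $L$ is the closure of $\mu(Z_{\mathrm{reg}}\times\Delta_{n+1})$ for a component $Z$ of $G^{[n+1]}$. If $\pi_i\colon Z_{\mathrm{reg}}\to\Gamma_G$ are the natural projections, then $\mu^*\alpha=\sum\lambda_i\pi_i^*\alpha$, since $\sum\lambda_i=1$. This form vanishes by Lemma \ref{pullback}. As $\mu$ is generically a submersion onto the component, $L$ is isotropic.

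Taking the closure of a constructible set commutes with intersecting it with $\{z=z_0\}$, for generic $z_0$. We use this for $\Gamma_{\phi|_X}$ and then for $\Gamma_A$. It shows that $L\cap\{z=z_0\}$ is the set considered in Theorem \ref{hull} for the polynomials $P(\cdot,z_0)$, $Q=P_z(\cdot,z_0)$ and $R=-\nabla_xP(\cdot,z_0)$. The critical points of $z|_X$ are the zeros of $\nabla_xP$, so the assumption of that theorem holds for generic $z_0$, by Sard's theorem. The degree bound follows.
\end{proof}

\begin{lem}\label{limiting}
There is an isotropic set $L'$ that contains $(x,f(x),v)$ for all $x$ near zero and $v\in\partial'f(x)$, and such that $\deg(L'\cap\{z=z_0\})\leq2^nd^n$ for generic $z_0$.
\end{lem}
\begin{proof}
Let $T=\overline{\Gamma_\phi}$, an irreducible variety of dimension $n+1$, and put $L'=T\cap\{P=0\}$. We have $dP\wedge\alpha=0$ on the regular part of $T$. Near a generic point of a component of $\{P=0\}$ in the normalization of $T$, we can write $P=s^q$ with $s$ a local coordinate. Then $ds\wedge\alpha=0$, so $\alpha$ vanishes on $\{s=0\}$. Thus $L'$ is isotropic.

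For generic $z_0$, the set $T\cap\{z=z_0\}$ is the closure of the graph of $\phi(\cdot,z_0)$. A generic section $\Lambda$ with $j_0+j_1=n-1$ cuts it in a curve with $\delta\leq d^{j_1}\leq d^{n-1}$, as at the beginning of the proof of Lemma \ref{count}. By Lemma \ref{bezout}, $\Lambda$ meets $L'\cap\{z=z_0\}$ in at most $d^n$ points. Now \eqref{segre} gives the degree bound.

Limiting subgradients are limits of proximal ones \cite[Corollary 8.47]{RW}, and $L'$ is closed. It is therefore enough to consider a proximal subgradient $v$ at a point $x^0$. Put $q^0=(x^0,f(x^0))$, and let $\mathcal E$ be the intersection of the epigraph of $f$ with a small closed ball centred at $q^0$. For large $C$ the function
$$
\Psi(x,z)=z-\langle v,x\rangle+C\|x-x^0\|^2
$$
attains its minimum on $\mathcal E$ only at $q^0$. For small $\varepsilon>0$ let $q^\varepsilon=(x^\varepsilon,z^\varepsilon)$ minimize $\Psi$ on $\mathcal E\cap\{|P|\geq\varepsilon\}$. Points of $\mathcal E\setminus\{P=0\}$ accumulate at $q^0$, so $q^\varepsilon\to q^0$ as $\varepsilon\to0$. Since $P$ vanishes on $\Gamma_f$, the point $q^\varepsilon$ is interior to $\mathcal E$. As $\Psi_z=1$, we must have $|P(q^\varepsilon)|=\varepsilon$. For small $\varepsilon$ the numbers $\pm\varepsilon$ are regular values of $P$, so $\nabla\Psi(q^\varepsilon)$ is a multiple of $\nabla P(q^\varepsilon)$. Hence $P_z(q^\varepsilon)\neq0$ and $\phi(q^\varepsilon)=v-2C(x^\varepsilon-x^0)\to v$. This proves that $(q^0,v)\in L'$.
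\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{general} to the set $L$ from Lemma \ref{clarke}. We obtain \eqref{L} with $N=C_nd^{\kappa(n)}$ for all small $x$ and all small $v\in\partial f(x)$. For $v$ bounded away from zero the inequality is trivial. This is the upper bound in (1). In the same way Lemma \ref{limiting} gives $N'(n,d)\leq8^nd^n$.

For $d\geq4$, Example \ref{poly} with $p=\lfloor d/2\rfloor$ gives the lower bound in (2). It also gives the one in (1) if $n\leq4$, since then $\kappa(n)=n$. For $n\geq5$ and $d\geq10n^2$, Theorem \ref{example} yields
$$
N(n,d)\geq2\left\lfloor\frac{d}{5n^2}\right\rfloor^{\lfloor n^2/4\rfloor}.
$$
The finitely many remaining values of $d$ are covered by $f(x)=\|x\|^2$, after decreasing $c_n$. All these germs are non-negative and satisfy $\partial f(0)=\{0\}$.
\end{proof}

\begin{rem}
The proof also shows that the exponent $\kappa(n)$ in Theorem \ref{hull} cannot be lowered, since any improvement would carry over to the upper bound in Theorem \ref{main}(1). We have not tried to optimize $c_n$ and $C_n$, and the values given by the proofs are far apart.
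\end{rem}

Finally, the same order governs the convergence of subgradient trajectories. By a \textit{trajectory} of $f$ we mean a locally absolutely continuous curve $x(\tau)$, $\tau\geq0$, with $\dot x\in-\partial f(x)$ almost everywhere.

\begin{cor}
For every $n\geq5$ there are constants $c_n,C_n>0$ such that the following holds for $d\geq10n^2$ and $\tau\to+\infty$.
\begin{enumerate}
\item If $\deg f\leq d$, then each trajectory of $f$ tending to the origin satisfies $\|x(\tau)\|=O(\tau^{-1/N})$ with $N=C_nd^{\lfloor n^2/4\rfloor}$.
\item Some germ of degree at most $d$ has a trajectory that tends to the origin and satisfies $\|x(\tau)\|\geq c\,\tau^{-1/N}$ for some $c>0$, with $N=c_nd^{\lfloor n^2/4\rfloor}$.
\end{enumerate}
\end{cor}
\begin{proof}
Part (1) is the usual \L ojasiewicz argument (cf. \cite{BDL}). Take $N=C_nd^{\kappa(n)}\geq3$ for which \eqref{L} holds, and put $\varphi=f\circ x$. By \cite[Theorem 5.8]{DDKL}, for almost all $\tau$ we have $\dot\varphi=\langle v,\dot x\rangle$ for every $v\in\partial f(x(\tau))$. Hence $\dot\varphi=-\|\dot x\|^2$, and $\varphi$ decreases to zero. If $\varphi$ reaches zero, then $x$ stays at the origin from then on. Otherwise \eqref{L} gives, for large $\tau$,
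$$
\dot\varphi\leq-c^2\varphi^{2-2/N}\quad\text{and}\quad\|\dot x\|\leq-\frac Nc\,\frac{d}{d\tau}\varphi^{1/N}.
$$
Integrating, we get $\|x(\tau)\|\leq(N/c)\varphi(\tau)^{1/N}=O(\tau^{-1/(N-2)})$.

For (2) take $f$, $\gamma$ and $a$ from Theorem \ref{example} with $p=\lfloor d/(5n^2)\rfloor$. Let $s(\tau)$ solve $\dot s=-a'(s)/\|\gamma'(s)\|^2$ with $s(0)>0$ small. By property (3) of that theorem, $\gamma(s(\tau))$ is a trajectory of $f$. Its norm is comparable to $s(\tau)$, hence to $\tau^{-1/(\ord_0a-2)}$. It remains to note that $\ord_0a-2\geq p^{\lfloor n^2/4\rfloor}$.
\end{proof}

\end{document}
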